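\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{example}{Example}

\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{On the Optimality of Multi-Channel Huffman Codes among
Tree-Decodable Codes: A Proof by One Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a finite source is encoded over several channels with different alphabet sizes, the Huffman procedure has to choose how many of the smallest probability masses to merge in each round.
Yin et al.\ proved that some sequence of choices yields a code which is optimal among tree-decodable codes.
Their proof reshapes an optimal decoding tree through five lemmas and then applies induction.
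In this paper, we obtain the theorem from a single use of the rearrangement inequality.
Given any decoding tree, we read a merge sequence off it and place the masses generated by the procedure on its nodes in two ways.
Comparing the two placements shows that the procedure does at least as well as the tree.
The tree is never reshaped, and there is no induction on the source.
The known restrictions on dummy symbols follow afterwards in a few lines.
\end{abstract}

\section{Introduction}

The Huffman procedure \cite{huffman} builds an optimal symbol-by-symbol code for a finite source over a $q$-ary channel.
It adds a few dummy symbols of probability zero and then keeps replacing the $q$ smallest probability masses by their sum.
The usual proof of optimality has two stages.
An optimal tree is first modified until the smallest masses are siblings.
These siblings are then contracted, and the claim follows by induction.
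This is the plan of the textbook proof \cite{cover}, of its formal verification \cite{blanchette}, and of its axiomatic version \cite{kozen}.

In multi-channel source coding \cite{yao}, a codeword has one component on each of several channels.
Yin, Wang, Ng, Lai, Ng and Ma \cite{yin} studied channels with different alphabet sizes.
Here each round of the procedure may use a different channel, and the numbers of masses merged in the successive rounds form a \emph{merge sequence}.
Their main theorem \cite[Thm.~9]{yin} states that some merge sequence produces an optimal code among those having a decoding tree.
With three or more channels, this class cannot in general be enlarged to all prefix codes \cite{notprefix}.

The proof in \cite{yin}, which is the only one we know of, follows the two-stage plan.
Its first stage is long because neither the number of dummy symbols nor the size of the first merge is known in advance.
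It takes five lemmas \cite[Lems.~3--7]{yin} to order the codeword lengths, move the dummy leaves away from internal siblings, gather them under one parent, identify the channel of that parent, and bring the smallest masses there.
We show that both stages can be dropped.

\subsection{Motivating Example}

Our argument uses all the masses which appear during the procedure, including the merged ones.
Lengths and depths are in nats, so a branch on a $q$-ary channel has length $\ln q$.

\begin{example} \label{ex:main}
Take a binary and a ternary channel.
Let $T$ be the tree whose binary root $v_3$ has two children: a ternary node $v_1$ with leaf masses $.05, .10, .25$, and a binary node $v_2$ with leaf masses $.15, .45$.
Its expected codeword length is $L(T) = .40\ln 6 + .60\ln 4$.

The children of $v_1, v_2, v_3$ have decreasing depths $\ln 6, \ln 4, \ln 2$, and the numbers of children are $3, 2, 2$.
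We therefore run the procedure with the merge sequence $(3,2,2)$:
\begin{gather*}
.05+.10+.15 = .30, \\
.25+.30 = .55, \qquad .45+.55 = 1.
\end{gather*}
Eight masses appear, and $T$ has eight nodes.
Table~\ref{tab:placements} shows two ways of placing the masses on the nodes.
Placement~A keeps the leaf masses where they are and puts the $t$th sum on $v_t$.
Placement~B puts the summands of the $t$th sum on the children of $v_t$.

Placement~B matches increasing masses with decreasing depths, so its total of mass times depth cannot exceed that of A:
\[
.30\ln 6 + .55\ln 4 + \ln 2 \le L(T) + (.30+.55)\ln 2.
\]
After cancellation, this reads $.30\ln 3 + .55\ln 2 + \ln 2 \le L(T)$.
The left side is the expected codeword length of the code produced by the procedure.
\end{example}

\begin{table}
\centering
\caption{The two placements in Example~\ref{ex:main}}
\label{tab:placements}
\begin{tabular}{r|c|c|c}
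nodes of $T$ & depth & placement A & placement B \\ \midrule
children of $v_1$ & $\ln 6$ & $.05,\ .10,\ .25$ & $.05,\ .10,\ .15$ \\
children of $v_2$ & $\ln 4$ & $.15,\ .45$ & $.25,\ .30$ \\
$v_1, v_2$ & $\ln 2$ & $.30,\ .55$ & $.45,\ .55$ \\
root $v_3$ & $0$ & $1$ & $1$
\end{tabular}
\end{table}

\subsection{Our Contributions}

We show that the computation in Example~\ref{ex:main} works for every decoding tree, optimal or not (Lemma~\ref{lem:compare}).
This proves the theorem of \cite{yin} for every finite source, any number of channels and any alphabet sizes (Theorem~\ref{thm:main}).
Ties and dummy leaves need no separate cases, and we need no structural property of optimal trees.

The proof in \cite{yin} also restricts the merge sequence: all dummy symbols are used in the first round, that round uses the smallest alphabet which fits, and the number of dummy symbols is bounded \cite[Lems.~6--7, Thm.~8]{yin}.
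We recover these restrictions by lowering the first term of a merge sequence (Theorem~\ref{thm:dummy}).
Both theorems are thus due to \cite{yin}, and our contribution is their proofs.
These are self-contained, down to the rearrangement inequality.

The ingredients are classical.
That the procedure consumes masses in sorted order underlies van Leeuwen's linear-time construction \cite{leeuwen} and Gallager's sibling property \cite{gallager}.
It is also known that node probabilities do not increase with depth in an optimal binary tree; see \cite{congero} for this property and a strengthening which, together with completeness, characterizes optimality.
Listing nodes by depth is a standard device for unequal letter costs \cite{golin}.
Closest in spirit is the work of Glassey and Karp \cite{glassey}, who compare the sums formed by the single-channel procedure with the internal node probabilities of an arbitrary tree.
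Our argument never uses those probabilities.
Instead, it places the sums formed by the procedure on the competing tree.
We have not seen this step elsewhere, even for a single channel.

\subsection{Paper Organization}

Section~\ref{sec:bg} recalls decoding trees, merge sequences and the rearrangement inequality.
Section~\ref{sec:huffman} contains the proofs of the two theorems.
Section~\ref{sec:conclude} closes with two questions.

\section{Background}
\label{sec:bg}

Throughout, there are $n$ channels with alphabet sizes $2 \le q_1 \le \dots \le q_n$, and we set $q_0 = 1$.
The source has $m \ge 2$ symbols with probabilities $p_1, \dots, p_m \ge 0$.\footnote{For $m = 1$, the empty codeword is optimal and nothing is merged.}
The model is that of \cite{yin}.

\subsection{Multi-Channel Tree-Decodable Codes}

\begin{definition}[Decoding Trees]
A \emph{decoding tree} is a finite rooted tree in which each internal node is assigned a channel, and the branches leaving the node carry distinct symbols of that channel.
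The source symbols occupy distinct leaves.
The $i$th component of the codeword of a source symbol is the string of channel-$i$ symbols on the path from the root to its leaf.
A code arising in this way is \emph{tree-decodable}.
\end{definition}

The \emph{mass} $p(u)$ of a leaf $u$ is the probability of its source symbol.
A leaf without a source symbol is a \emph{dummy leaf} and has mass $0$.
Filling unused branches with dummy leaves changes no codeword.
We therefore always take the number $\alpha(v)$ of children of an internal node $v$ to be the alphabet size of its channel.
Every node except the root is a child, so the number of leaves is
\begin{equation} \label{eq:leaves}
1 + \sum_{v \text{ internal}} (\alpha(v) - 1).
\end{equation}

The root has \emph{depth} $0$, and the children of a node $v$ of depth $D(v)$ have depth $D(v) + \ln \alpha(v)$.
Thus a codeword with $\ell_i$ symbols on channel $i$ has depth $\sum_i \ell_i \ln q_i$, which is its length in nats.
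The expected codeword length of a tree $T$ is
\[
L(T) = \sum_{u \text{ leaf}} p(u) D(u).
\]
A decoding tree and its code are \emph{optimal} if they minimize $L(T)$.
The minimum exists: $L(T)$ is a non-negative integer combination of the finitely many numbers $p_j \ln q_i \ge 0$, so it takes only finitely many values below any bound.

\subsection{Merge Sequences}

\begin{definition}[Merge Sequences]
A \emph{merge sequence} is a sequence $\ba = (a_1, \dots, a_r)$ with terms in $\{q_1, \dots, q_n\}$ such that
\[
w(\ba) := 1 + \sum_{t=1}^r (a_t - 1) - m \ge 0.
\]
\end{definition}

The \emph{Huffman procedure} for $\ba$ starts with the masses $p_1, \dots, p_m$ and $w(\ba)$ \emph{dummy masses} equal to $0$, each represented by a leaf.
In round $t$, it removes a multiset $G_t$ of $a_t$ smallest masses and inserts their sum $s_t$.
The sum is represented by a new node on an $a_t$-ary channel, whose children are the nodes of the removed masses.
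Ties are broken arbitrarily, with the convention that dummy masses go before other zeros.
There are $1 + \sum_{j \ge t} (a_j - 1) \ge a_t$ masses before round $t$, so every round can be carried out, and a single decoding tree remains at the end.

The node created in round $t$ adds $\ln a_t$ to the depths of leaves of total mass $s_t$.
Hence the expected codeword length of the output is
\begin{equation} \label{eq:cost}
L(\ba) = \sum_{t=1}^r s_t \ln a_t.
\end{equation}
Neither the sums $s_t$ nor $L(\ba)$ depend on how ties are broken.

\subsection{Rearrangement Inequality}

We need the following classical fact \cite[Thm.~368]{hlp}.

\begin{lemma}[Rearrangement Inequality] \label{lem:rearrange}
If $x_1 \le \dots \le x_N$ and $y_1 \ge \dots \ge y_N$, then $\sum_i x_i y_i \le \sum_i x_{\pi(i)} y_i$ for every permutation $\pi$ of $\{1, \dots, N\}$.
\end{lemma}

\begin{IEEEproof}
Let $S_k = \sum_{i \le k} (x_{\pi(i)} - x_i)$.
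Then $S_N = 0$, and $S_k \ge 0$ because $x_1, \dots, x_k$ are the $k$ smallest terms.
Summation by parts gives $\sum_i (x_{\pi(i)} - x_i) y_i = \sum_{k < N} S_k (y_k - y_{k+1}) \ge 0$.
\end{IEEEproof}

\section{Multi-Channel Huffman Procedure}
\label{sec:huffman}

\subsection{Optimality among Tree-Decodable Codes}

The next lemma turns any decoding tree into a merge sequence which is at least as good.
Note that the internal nodes are ordered by the depth of their children, not by their own depth.

\begin{lemma} \label{lem:compare}
Let $T$ be a decoding tree.
List its internal nodes as $v_1, \dots, v_r$ so that $d_1 \ge \dots \ge d_r$, where $d_t$ is the common depth of the children of $v_t$.
Put $a_t = \alpha(v_t)$.
Then $\ba = (a_1, \dots, a_r)$ is a merge sequence and $L(\ba) \le L(T)$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:leaves}, $w(\ba)$ is the number of dummy leaves of $T$.
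So $\ba$ is a merge sequence, and its procedure starts with exactly the leaf masses of $T$.
Let $X$ be the multiset consisting of these leaf masses and the sums $s_1, \dots, s_r$.
Each member of $X$ other than the final sum is removed in exactly one round, so
\[
X = G_1 \uplus \dots \uplus G_r \uplus \{s_r\}.
\]
The two descriptions of $X$ give two ways of placing its members on the nodes of $T$, one on each node.
The \emph{score} of a placement is the sum of mass times depth over all nodes.
\begin{itemize}
\item[A.] Put each leaf mass on its own leaf, and put $s_t$ on $v_t$.
Since $v_t$ has depth $d_t - \ln a_t$, the score is $L(T) + \sum_t s_t (d_t - \ln a_t)$.
\item[B.] Put the $a_t$ members of $G_t$ on the $a_t$ children of $v_t$, and put $s_r$ on the root.
The score is $\sum_t s_t d_t$.
\end{itemize}

Every mass present after round $t$ is at least $\max G_t$.
This holds for the old masses by the choice of $G_t$, and for $s_t$ because masses are non-negative.
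Hence the list $G_1, \dots, G_r, s_r$, with each $G_t$ sorted, is non-decreasing.
Placement~B matches it with the depths $d_1 \ge \dots \ge d_r \ge 0$, where $d_t$ is repeated $a_t$ times.
By Lemma~\ref{lem:rearrange},
\[
\sum_{t=1}^r s_t d_t \le L(T) + \sum_{t=1}^r s_t (d_t - \ln a_t).
\]
Cancelling $\sum_t s_t d_t$ and using \eqref{eq:cost}, we get $L(\ba) \le L(T)$.
\end{IEEEproof}

\begin{theorem}[{\cite[Thm.~9]{yin}}] \label{thm:main}
For some merge sequence, the Huffman procedure outputs an optimal tree-decodable code.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:compare} to an optimal decoding tree.
\end{IEEEproof}

\subsection{Number of Dummy Symbols}

The main theorem is now proved.
It remains to show that the merge sequence can be taken in the restricted form used in \cite{yin}.
Call a merge sequence \emph{optimal} if it outputs an optimal tree-decodable code.

\begin{theorem}[{cf.\ \cite[Lems.~6--7, Thm.~8]{yin}}] \label{thm:dummy}
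Among the optimal merge sequences, let $\ba$ have the smallest $w = w(\ba)$.
Let $i$ be the least index with $q_i = a_1$.
Then
\[
0 \le w < q_i - q_{i-1}.
\]
Consequently, the first round merges all the dummy masses with the $k = q_i - w$ smallest source probabilities, where $2 \le k \le m$, and $q_i$ is the smallest alphabet size which is at least $k$.
\end{theorem}

\begin{IEEEproof}
Let $g = q_i - q_{i-1} > 0$ and suppose that $w \ge g$.
Obtain $\ba'$ from $\ba$ by lowering the first term to $q_{i-1}$.
(If $i = 1$, the first round then merges a single mass at zero cost, and we omit it.)
This is a merge sequence, since $w(\ba') = w - g \ge 0$.

The sorted initial list for $\ba$ consists of $g$ zeros followed by the sorted initial list for $\ba'$.
Merging the first $q_i$ entries of the former therefore leaves the same multiset as merging the first $q_{i-1}$ entries of the latter.
The later rounds agree, so \eqref{eq:cost} gives $L(\ba') = L(\ba) - s_1 \ln (q_i / q_{i-1}) \le L(\ba)$.
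This contradicts the choice of $\ba$.

Hence $w < g$, that is, $q_{i-1} < k \le q_i$.
The remaining claims follow because the first round takes the $w + k$ smallest of the $w + m$ initial masses.
\end{IEEEproof}

In particular, fewer than $\max_i (q_i - q_{i-1})$ dummy symbols suffice, and no round after the first involves one.
For a single $q$-ary channel, the conditions $0 \le w < q-1$ and $m + w \equiv 1 \pmod{q-1}$ determine $w$, and we recover Huffman's theorem \cite{huffman}.

\section{Conclusion and Future Directions}
\label{sec:conclude}

We proved that a suitable merge sequence makes the multi-channel Huffman procedure optimal among tree-decodable codes, by comparing two placements of one multiset on one tree.
The proof rests on two facts: the procedure removes masses in sorted order, and the children of a node have a common depth.
It reads the merge sequence off an optimal tree, so, like the proof in \cite{yin}, it gives no efficient way of finding that sequence.
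We end with two questions.
\begin{enumerate}
\item Lemma~\ref{lem:compare} can be applied again to the tree it produces, and the expected length never increases.
Can this help to search for an optimal merge sequence?
\item Is there a similar proof when the expected codeword length on each channel is constrained, a variant proposed in \cite{yin}?
\end{enumerate}

\begin{thebibliography}{13}

\bibitem{huffman}
D.~A. Huffman, ``A method for the construction of minimum-redundancy codes,'' \emph{Proc. IRE}, vol.~40, no.~9, pp. 1098--1101, 1952.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{blanchette}
J.~C. Blanchette, ``Proof pearl: Mechanizing the textbook proof of Huffman's algorithm,'' \emph{J. Autom. Reasoning}, vol.~43, 2009.

\bibitem{kozen}
K.~D'Angelo and D.~Kozen, ``Abstract Huffman coding and PIFO tree embeddings,'' arXiv:2301.02878, 2023.

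\bibitem{yao}
H.~Yao and R.~W. Yeung, ``Zero-error multichannel source coding,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.

\bibitem{yin}
H.~H.~F. Yin, X.~Wang, K.~H. Ng, R.~W.~F. Lai, L.~K.~L. Ng, and J.~P.~K. Ma, ``On multi-channel Huffman codes for asymmetric-alphabet channels,'' arXiv:2105.03606, 2021.

\bibitem{notprefix}
H.~H.~F. Yin, H.~W.~H. Wong, M.~Tahernia, and R.~W.~F. Lai, ``Multichannel optimal tree-decodable codes are not always optimal prefix codes,'' arXiv:2205.05122, 2022.

\bibitem{leeuwen}
J.~van Leeuwen, ``On the construction of Huffman trees,'' in \emph{Proc. ICALP}, 1976, pp. 382--410.

\bibitem{gallager}
R.~G. Gallager, ``Variations on a theme by Huffman,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~6, pp. 668--674, 1978.

\bibitem{congero}
S.~Congero and K.~Zeger, ``A characterization of optimal prefix codes,'' arXiv:2311.07007, 2023.

\bibitem{golin}
M.~J. Golin and N.~E. Young, ``Prefix codes: Equiprobable words, unequal letter costs,'' \emph{SIAM J. Comput.}, vol.~25, no.~6, 1996, arXiv:cs/0205049.

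\bibitem{glassey}
C.~R. Glassey and R.~M. Karp, ``On the optimality of Huffman trees,'' \emph{SIAM J. Appl. Math.}, vol.~31, no.~2, pp. 368--378, 1976.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.

\end{thebibliography}

\end{document}
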